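# SHARP ERROR BOUNDS AND CURVATURE OBSTRUCTIONS FOR THE VISCOSITY FORWARD-BACKWARD METHOD ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity forward-backward method with a fixed-point constraint when the forward field is inverse strongly monotone but the forward step is not assumed nonexpansive. On every non-flat Hadamard manifold we construct one convex problem on which the method fails for every small constant step $\lambda$: the iterates eventually stay at distance at least $c\lambda^{3/2}$ from the unique solution. In negative curvature, for $C^2$ fields and the usual viscosity weights, we prove a matching upper bound. On positive definite matrices, with constraints adapted to the step, the error can be at least $1$ for arbitrarily small steps. As applications, small proximal gradient steps are Fejér monotone on bounded sets for all convex problems exactly when the manifold is flat. In dimension at least three, the same holds for projected gradient steps exactly when the curvature is constant.

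**Keywords.** Viscosity iteration; Forward-backward splitting; Lower bound; Fejér monotonicity; Sectional curvature; Hadamard manifold.

## 1. Introduction

Forward-backward splitting [13] and viscosity approximation [14] together give a standard way to select a common solution of a monotone inclusion and a fixed-point problem. In Euclidean space the analysis rests on one fact: if $A$ is $\beta$-inverse strongly monotone, then $I-\lambda A$ is averaged for $0<\lambda<2\beta$; see, e.g., [10].

Let $\mathcal M$ be a finite-dimensional Hadamard manifold, and write $\log_x=\exp_x^{-1}$. Given monotone vector fields $A,B$ and a nonexpansive mapping $S$, consider the problem of finding
$$x^*\in\Omega:=\mathrm{Fix}(S)\cap Z,\qquad Z:=(A+B)^{-1}0. \tag{1.1}$$
Versions of it were studied in [1, 2, 6]. Recently, Ceng, Zeng and Zhao [5] proposed a viscosity method which, for a single field $A$, reads
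$$\begin{cases}T_\lambda x=J^B_\lambda\exp_x(-\lambda Ax),\\ x_{n+1}=\exp_{f(x_n)}\big((1-\alpha_n)\log_{f(x_n)}ST_{\lambda_n}x_n\big).\end{cases}\tag{1.2}$$
Here $f$ is a contraction, and the weights $\alpha_n\in(0,1)$ satisfy
$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.3}$$
Their equilibrium constraint is included by composing $S$ with its resolvent. Under hypotheses that include
$$d\big(\exp_x(-\lambda Ax),\exp_y(-\lambda Ay)\big)\le d(x,y), \tag{1.4}$$
they show that $x_n$ converges to $x^*=P_\Omega f(x^*)$ if and only if $d(x_n,T_{\lambda_n}x_n)\to0$. In Euclidean space, both (1.4) and this criterion are automatic for inverse strongly monotone $A$ and small steps.

On manifolds, (1.4) is a real restriction. Foglia and Colao [8] showed that it can fail for a smooth convex function on the hyperbolic plane, and sufficient conditions in constant curvature appear in [9]. Failure of (1.4) does not by itself prevent convergence, since the backward step may undo the expansion. For convex minimization, Bergmann et al. [4] proved rates for function values and noted that their inequalities do not give Fejér monotonicity of the iterates. Von Koch and Valkonen [11] used square-summable steps to handle curvature, and Ferreira et al. [7] proved stationarity of cluster points for projected gradient methods.

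We determine how far the Euclidean conclusion survives without (1.4).

- On every non-flat $\mathcal M$, a single problem with $A$ the gradient of a smooth convex function forces an error of at least $c\lambda^{3/2}$ for all small constant steps. Neither the starting point nor the weights can prevent this (Theorem 3.3).
- In negative curvature, for $C^2$ locally inverse strongly monotone $A$, small steps and weights satisfying (1.3), the limiting error is at most $C\lambda^{3/2}$ (Theorem 3.6). The constant is uniform in $B$ and $S$. No such uniform bound holds on positive definite matrices (Proposition 3.9).
- Small-step convergence of (1.2) on all convex problems characterizes flat manifolds. For variational inequalities in dimension at least three, it characterizes constant curvature. The same is true of Fejér monotonicity (Theorems 4.1 and 4.2).

The idea behind the examples is that, near a solution $p$ with $Ap\neq0$, the backward step acts in the inner product given by the Hessian of $\frac12d^2(\cdot,\exp_p(-\lambda Ap))$. This differs from the Riemannian metric, for which $S$ is nonexpansive, by a curvature term of order $\lambda^2$.

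## 2. Preliminaries

We use standard facts from [3, 16]. The closed ball is denoted by $\mathbb B(p,R)$. For all $x,y,z\in\mathcal M$,
$$2\langle\log_xy,\log_xz\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z), \tag{2.1}$$
or equivalently $\|\log_xy-\log_xz\|\le d(y,z)$. The distance is jointly geodesically convex. The projection $P_D$ onto a closed convex set $D$ is nonexpansive, and for $y\in D$,
$$\langle\log_{P_Dx}x,\log_{P_Dx}y\rangle\le0,\qquad d^2(P_Dx,y)+d^2(x,P_Dx)\le d^2(x,y). \tag{2.2}$$

Let $H_z(x)$ be the Hessian of $\frac12d^2(\cdot,z)$ at $x$. The covariant derivative of the field $x\mapsto\log_xz$ is $-H_z(x)$.

**Lemma 2.1.** *The following hold, with constants uniform on compact sets.*

(i) *$H_z(x)$ fixes $\log_xz$, and $0\preceq H_z(x)-I\preceq Cd^2(x,z)I$.*

(ii) *The adjoint of $(d\log_p)_x$ differs from parallel transport from $p$ to $x$ by $O(d^2(p,x))$, and the two agree on $\log_px$.*

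(iii) *A nonnegative $C^2$ function $\Lambda$ on a complete manifold satisfies $\|d\Lambda\|^2\le C\Lambda$.*

Items (i) and (ii) are the usual Jacobi field estimates and the Gauss lemma. Item (iii) follows from Taylor's formula along the geodesic in the direction of steepest descent.

In normal coordinates at $p$ we identify $\mathcal M$ with $T_p\mathcal M$, so that $p=0$ and $d(x,p)=|x|$. A dot denotes the Euclidean product, and $F',F''$ denote the coordinate gradient and Hessian. Let $\mathrm{Rm}$ be the curvature tensor at $p$, and put $Q_az=-\mathrm{Rm}(z,a)a$. This operator is symmetric and positive semidefinite, and $Q_aa=0$. The smooth function $d^2$ has the classical expansion
$$d^2(z,q)=|z-q|^2+\tfrac13Q_qz\cdot z+O((|z|+|q|)^5).$$
Consequently,
$$\big(\tfrac12d^2(\cdot,q)\big)''(z)=I+\tfrac13Q_q+O((|z|+|q|)^3). \tag{2.3}$$

A set-valued field $B$ is *monotone* if $\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0$ for all $u\in Bx$ and $v\in By$. Its resolvent is defined by
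$$y=J_\lambda^Bq\iff\log_yq\in\lambda By.$$
In particular, $\mathrm{Fix}(T_\lambda)=Z$.

**Lemma 2.2** (see [12] and [1, Lemma 4.4]). *If $B$ is monotone and its resolvents are everywhere defined, then they are single-valued and nonexpansive, and*
$$d(J_\lambda^Bq,J_\mu^Bq)\le\frac{|\lambda-\mu|}{\lambda}\,d(q,J_\lambda^Bq).$$

For a proper lower semicontinuous convex function $h$, the point $J_\lambda^{\partial h}q$ minimizes $\frac12d^2(\cdot,q)+\lambda h$. For the normal cone $N_D$, the resolvent is $P_D$.

## 3. Counterexamples and Error Bounds

The standing assumptions are as follows.

**(H1)** $A$ is a $C^2$ vector field on $\mathcal M$. On each compact set, $\langle\nabla_vA,v\rangle\ge\beta\|\nabla_vA\|^2$ for some $\beta>0$.

**(H2)** $B$ is monotone, and its resolvents are everywhere defined.

**(H3)** $S:\mathcal M\to\mathcal M$ is nonexpansive, $f:\mathcal M\to\mathcal M$ is a contraction with coefficient $\delta\in[0,1)$, and $\Omega\ne\emptyset$.

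Condition (H1) is local inverse strong monotonicity. It holds for the gradient of every smooth convex function. By Lemma 2.2, $T_\lambda x$ is jointly continuous in $(x,\lambda)$.

We first construct convex functions that are affine up to fourth order along a geodesic. Use normal coordinates at $p$, fix a unit vector $e$, and let $\Pi$ be the orthogonal projection onto $e^\perp$.

**Lemma 3.1.** *For every $b\in T_p\mathcal M$ there is a smooth convex function $F_b$ on $\mathcal M$ which near $0$ equals*
$$b\cdot x+(e\cdot x)^2(m_b\cdot x)+|\Pi x|^2+c_b|x|^4,$$
*where $m_b\perp e$, $m_{-b}=-m_b$ and $c_b>0$.*

*Proof.* The Christoffel symbols satisfy $\Gamma_x=O(|x|)$. Define $m_b$ by
$$b\cdot\Gamma_x(e,e)=2m_b\cdot x+O(|x|^2).$$
It is linear in $b$. Since $t\mapsto te$ is a geodesic, $m_b\perp e$.

Let $F$ be the sum of the first three terms in the statement. Its Riemannian Hessian $F''-F'\cdot\Gamma$ has matrix $2\Pi+O(|x|)$. By the choice of $m_b$, its $(e,e)$ entry is $O(|x|^2)$. Hence, near $0$,
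$$\mathrm{Hess}\,F(v,v)\ge2|\Pi v|^2-C|x||v||\Pi v|-C|x|^2|v|^2\ge-C'|x|^2|v|^2.$$
Multiply $F$ by a smooth compactly supported function equal to $1$ near $0$. The Hessian of the product is at least $-C''|x|^2$ times the metric on all of $\mathcal M$. The Hessian of $|x|^4$ is at least $4|x|^2$ times the metric, so a large $c_b$ gives convexity. □

Now let $a$ be a unit vector, and let $e,w$ be orthonormal vectors with
$$k:=-Q_ae\cdot w>0. \tag{3.1}$$
Define
$$g=F_a,\quad h_0=F_{-a},\quad \psi=F_{-w}+|x|^{7/3},\quad h=h_0+\max\{\psi,0\},\quad D=\{h\le0\}.$$
All these functions are convex. Put $A=\mathrm{grad}\,g$. We treat two cases together.

- **Case I:** $B=\partial h$ and $\theta=0$.
- **Case II:** $a\perp e$, $a\perp w$, $B=N_D$ and $\theta\in\{0,2\}$.

Near $0$, the convex function $g+h_0$ equals $2|\Pi x|^2+(c_a+c_{-a})|x|^4$, so it is positive away from $0$. Also $h\ge h_0$ and $g(0)=h(0)=0$. Thus $0$ is the only minimizer of $g+h$, and the only minimizer of $g$ on $D$. In both cases $Z=\{p\}$.

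**Lemma 3.2.** *There are $\varepsilon_0,c_0\in(0,1)$ with the following property. For $0<\lambda,t\le\varepsilon_0$, put $x=te+\theta t^{7/3}a$ and $\sigma=T_\lambda x-x$. Then $|\sigma|=O(t^{7/3})$, uniformly in $\lambda$. If moreover $t\le c_0\lambda^{3/2}$, then*
$$e\cdot\sigma\ge\tfrac k4\lambda^2t^{7/3}.$$

*Proof.* All implied constants are independent of $t$ and $\lambda$. Put $q=\exp_x(-\lambda Ax)$ and $y=T_\lambda x$. Then $q=-\lambda a+O(t)$. Since $J^B_\lambda$ is nonexpansive and sends $-\lambda a$ to $0$, we have $|y|=O(t)$.

**Step 1: the optimality conditions.** There are multipliers $0\le\nu\le\mu$ such that
$$\big(\tfrac12d^2(\cdot,q)\big)'(y)+\mu h_0'(y)+\nu\psi'(y)=0$$
and
$$\nu>0\Rightarrow\psi(y)\ge0,\qquad \nu<\mu\Rightarrow\psi(y)\le0. \tag{3.2}$$
In Case I this is the subdifferential formula for a maximum, with $\mu=\lambda$. In Case II it is the Karush–Kuhn–Tucker system for the constraints $h_0\le0$ and $h_0+\psi\le0$, whose gradients are independent near $0$. In that case also $h(y)\le0$ and $\mu h(y)=0$.

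Write $\mu=\lambda+\omega$. The coordinate gradient of $\frac12d^2(\cdot,q)+\lambda h_0$ at $x$ is
$$\lambda(g+h_0)'(x)=4\lambda\Pi x+O(\lambda t^3).$$
Let $W$ be the average of its coordinate Hessian over the coordinate segment from $x$ to $y$. Then
$$W\sigma+4\lambda\Pi x+\omega h_0'(y)+\nu\psi'(y)=O(\lambda t^3). \tag{3.3}$$

**Step 2: the size of the step.** Put $E=(\lambda+t)(|\sigma|+t^{7/3})$. We have
$$W=I+O(\lambda+t),\qquad h_0'(y)=-a+O(t),\qquad \psi'(y)=-w+O(t).$$
Either $\omega=0$ or $a\perp w$. So, for small $\varepsilon_0$, (3.3) first gives $|\omega|+\nu=O(|\sigma|+t^{7/3})$, and then
$$\sigma=\omega a+\nu w+O(E). \tag{3.4}$$
Since $\psi(x)=t^{7/3}+O(t^4)$, it follows that
$$\psi(y)=t^{7/3}-\nu+O(E). \tag{3.5}$$
By (3.2), $0\le\nu\le t^{7/3}+O(E)$.

In Case II we have $h_0(x)=-\theta t^{7/3}+O(t^4)$, and hence
$$h(y)=-\omega+O(t^{7/3}+E).$$
Either $h(y)=0$, or $\omega=-\lambda<0$ and $h(y)\le0$. Both alternatives give $\omega=O(t^{7/3}+E)$.

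Inserting these bounds into (3.4) and decreasing $\varepsilon_0$, we find that $\sigma$, $\omega$ and $\nu$ are all $O(t^{7/3})$.

**Step 3: the outward drift.** Suppose $t\le\lambda^{3/2}$. Then $\omega,\nu=O(\lambda^{7/2})$, so $\nu<\mu$ and $\psi(y)\le0$. Now (3.5) gives $\nu=t^{7/3}(1+O(\lambda))$. Since $Q_aa=0$, (3.1) and (3.4) yield
$$Q_ae\cdot\sigma=t^{7/3}(-k+O(\lambda)).$$
By (2.3) and the estimate $h_0''(z)e=O(|z|)$,
$$We=e+\tfrac13\lambda^2Q_ae+O(\lambda^{5/2}).$$
Moreover, $e\cdot\psi'(y)=O(t^{4/3})$. In Case II, the only case where $\omega$ can be nonzero, $e\cdot h_0'(y)=O(t^2)$. Taking the $e$-component of (3.3) therefore gives
$$e\cdot\sigma=t^{7/3}\Big(\tfrac k3\lambda^2+O\big(\lambda^{5/2}+\lambda t^{2/3}+t^{4/3}\big)\Big).$$
For $t\le c_0\lambda^{3/2}$, the error inside the parentheses is $O(\varepsilon_0^{1/2}+c_0^{2/3})\lambda^2$. Choose $\varepsilon_0$ and $c_0$ small. □

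**Theorem 3.3.** *Assume one of the following:*

(I) *$\mathcal M$ is not flat;*

(II) *$\dim\mathcal M\ge3$ and the sectional curvature is not constant.*

*Then there are data satisfying (H1)–(H3) with $\Omega=Z=\{p\}$, in which $A$ is the gradient of a smooth convex function, $S$ is the projection onto a geodesic segment, and $f$ is constant. The field $B$ is the subdifferential of a finite convex function in case (I), and a normal cone in case (II). For some $c,\lambda_1>0$, these data have the following properties.*

(a) *If $0<\underline\lambda\le\lambda_n\le\lambda_1$, then for every $x_0\in\mathcal M$ and every $\{\alpha_n\}\subset(0,1)$, the sequence (1.2) satisfies*
$$\liminf_{n\to\infty}d(x_n,p)\ge c\,\underline\lambda^{3/2}.$$

(b) *For every $\lambda\in(0,\lambda_1]$, there are points $x\in\mathrm{dom}\,B$ arbitrarily close to $p$ with $d(T_\lambda x,p)>d(x,p)$.*

*Proof.* **Step 1: the choice of directions.** If a symmetric operator has orthonormal eigenvectors $v_1,v_2$ with eigenvalues $\kappa_1<\kappa_2$, then its mixed entry on $e=(v_1+v_2)/\sqrt2$ and $w=(v_1-v_2)/\sqrt2$ is negative.

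In case (I), some $Q_a$ is nonzero. It is not scalar, because $Q_aa=0$. This gives (3.1).

In case (II), Schur's theorem provides a point $p$ at which the sectional curvature depends on the plane. If every $Q_a$ were scalar on $a^\perp$, then planes sharing a line would have equal curvature, and hence all planes would. So some $Q_a$ is not scalar on $a^\perp$. This gives (3.1) with $e,w\perp a$.

Take $A$ and $B$ from Case I or Case II, respectively.

**Step 2: proof of (a).** Let $\pi(y)e$ be the projection of $y$ onto the geodesic $\mathbb Re$. The function $\pi$ is smooth, and $\pi'(te)=e$ by the Gauss lemma. With $\theta=0$, Lemma 3.2 gives
$$\pi(T_\lambda(te))=t+e\cdot\sigma+O(t^{14/3}).$$
Choose $t_0>0$ small, and put
$$\ell=\{te:0\le t\le t_0\},\qquad S=P_\ell,\qquad f\equiv t_0e.$$
Write $ST_\lambda(te)=\phi_\lambda(t)e$, so that $\phi_\lambda(t)$ is the point of $[0,t_0]$ nearest to $\pi(T_\lambda(te))$. For small $\lambda_1$ and all $\lambda\le\lambda_1$, we obtain
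$$\phi_\lambda(t)\ge t/2\quad(0<t\le t_0),\qquad \phi_\lambda(t)\ge t+\tfrac k5\lambda^2t^{7/3}\quad(0<t\le c_0\lambda^{3/2}).$$

For $n\ge1$ we have $x_n=t_ne\in\ell$, where $t_1\ge\alpha_0t_0>0$ and
$$t_{n+1}=\alpha_nt_0+(1-\alpha_n)\phi_{\lambda_n}(t_n)\ge\phi_{\lambda_n}(t_n).$$
Put $\tau=c_0\underline\lambda^{3/2}$. While $t_n\le\tau$, the sequence increases by at least $\frac k5\underline\lambda^2t_n^{7/3}$, so it eventually exceeds $\tau$. After that it never falls below $\tau/2$. This proves (a) with $c=c_0/2$.

**Step 3: proof of (b).** In case (I), take $x=te$. In case (II), take $x=te+2t^{7/3}a$. This point lies in $D$ for small $t$, because $h(x)=-t^{7/3}+O(t^4)$. For fixed $\lambda$ and all sufficiently small $t$,
$$|x|\le t+2t^{11/3}<t+\tfrac k4\lambda^2t^{7/3}\le e\cdot T_\lambda x\le|T_\lambda x|.\qquad\square$$

We turn to the upper bound. Curvature is known to obstruct affine functions [18]. We need a quantitative statement of a related kind for vector fields.

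Fix $p\in\mathcal M$ and $R\ge1$. For $x\in\mathbb B(p,R)\setminus\{p\}$, let $\gamma:[0,1]\to\mathcal M$ be the geodesic from $p$ to $x$. Put $r=d(x,p)$, $a=Ap$ and $b=Ax$. Let $a(t)$ be the parallel transport of $a$ along $\gamma$, and let $\perp$ denote components normal to $\gamma$. Define
$$\Delta=\int_0^1\langle\nabla_{\dot\gamma}A,\dot\gamma\rangle\,dt=-\langle b,\log_xp\rangle-\langle a,\log_px\rangle\ge0.$$
In the next two lemmas, constants depend only on $\mathcal M$, $A$, $p$ and $R$.

**Lemma 3.4.** *We have $\|A\gamma(t)-a(t)\|\le C\sqrt\Delta$ for $t\in[0,1]$. If the sectional curvature is negative, then also*
$$r^2\big(\|a^\perp\|+\|b^\perp\|\big)\le C\sqrt\Delta.$$

*Proof.* The first bound follows from (H1) and the Cauchy–Schwarz inequality. It remains to estimate $a^\perp$, which we may assume nonzero.

Choose $t_0\in[0,\frac13]$ and $t_1\in[\frac23,1]$ at which the integrand defining $\Delta$ is at most $3\Delta$. The inequality in (H1) is equivalent to $\|I-2\beta\nabla A\|\le1$, so it also holds for the adjoint of $\nabla A$. Hence
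$$\|(\nabla A)^*\dot\gamma(t_i)\|\le C\sqrt\Delta\qquad(i=0,1). \tag{3.6}$$

The function
$$\Lambda(z,z')=-\langle Az,\log_zz'\rangle-\langle Az',\log_{z'}z\rangle$$
is nonnegative and $C^2$, and $\Lambda(\gamma(t_0),\gamma(t_1))\le\Delta$. By Lemma 2.1(iii), its differential at this pair is $O(\sqrt\Delta)$.

Let $Y$ be the normal Jacobi field with $Y(t_i)=a^\perp(t_i)/\|a^\perp\|$, and let $\dot Y$ be its covariant derivative. Differentiating $\Lambda$ along the corresponding geodesic variation gives
$$(t_1-t_0)\Big[\langle\nabla_YA,\dot\gamma\rangle+\langle A,\dot Y\rangle\Big]_{t_0}^{t_1}=O(\sqrt\Delta).$$
The vectors $\dot Y(t_i)$ are normal to $\gamma$ and uniformly bounded. Using (3.6) and the first bound of the lemma, we get
$$\|a^\perp\|\,\big[\langle Y,\dot Y\rangle\big]_{t_0}^{t_1}\le C\sqrt\Delta.$$
The curvature is at most some $-\kappa<0$ on $\mathbb B(p,R)$. The Jacobi equation therefore gives
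$$\big[\langle Y,\dot Y\rangle\big]_{t_0}^{t_1}\ge\int_{t_0}^{t_1}\big(\|\dot Y\|^2+\kappa r^2\|Y\|^2\big)dt\ge\min\{\tfrac14,\tfrac1{12}\kappa r^2\}.$$
For the last inequality, either $\|Y\|\ge\frac12$ throughout the interval, or $\int\|\dot Y\|^2\ge\frac14$. Since $r\le R$, the result follows. □

**Lemma 3.5.** *Let $\mathcal M$ be flat or negatively curved, and let $p\in Z$ and $R\ge1$. There are $\lambda_0,C_0>0$ such that the following hold for $0<\lambda\le\lambda_0$ and $x\in\mathbb B(p,R)$.*

(i) *We have $d(T_\lambda x,p)\le2d(x,p)$. If $d(x,p)\ge C_0\lambda^{3/2}$, then*
$$d^2(T_\lambda x,p)\le d^2(x,p)-\tfrac12d^2(x,T_\lambda x). \tag{3.7}$$

(ii) *Inequality (3.7) holds for every $x\in\mathbb B(p,R)$ if $\mathcal M$ is flat. It also does if $B$ is a normal cone and $\mathcal M$ has constant curvature or dimension two.*

*Proof.* We may assume $x\neq p$ and $\lambda\le1$. Put
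$$q=\exp_x(-\lambda b),\quad y=T_\lambda x,\quad \xi=-\log_xp,\quad v=\log_xy,\quad s=\|v\|,\quad r_+=d(y,p).$$
Since $r_+\le d(q,\exp_p(-\lambda a))$, all these points lie in a compact set independent of $B$.

**Step 1: a basic estimate.** Let $L(z)=\langle a,\log_pz\rangle$. Monotonicity of $B$ gives
$$\Psi:=\langle\log_yq,\log_yp\rangle-\lambda L(y)\le0.$$
Write $\Psi=\langle\log_yx,\log_yp\rangle+\Theta(y)$, where
$$\Theta(z)=\langle\log_zq-\log_zx,\log_zp\rangle-\lambda L(z).$$
The Hessian of $\Theta$ is $O(\lambda)$, because $d(q,x)=O(\lambda)$. Direct calculation gives $\Theta(x)=\lambda\Delta$ and
$$\mathrm{grad}\,\Theta(x)=(H_q(x)-I)\xi+\lambda\big(H_p(x)b-\mathrm{grad}\,L(x)\big).$$
The vector multiplied by $\lambda$ equals
$$(H_p(x)-I)b+(b-a(1))+(a(1)-\mathrm{grad}\,L(x)).$$
By Lemmas 2.1 and 3.4, each summand is $O(\sqrt\Delta)$. In the flat case the first and third summands vanish. Taylor's formula, (2.1) and Young's inequality now give
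$$\Psi\ge\tfrac12(r_+^2-r^2)+(\tfrac12-C\lambda)s^2+\tfrac\lambda2\Delta+\langle(H_q(x)-I)\xi,v\rangle. \tag{3.8}$$
If $\mathcal M$ is flat, the last term vanishes and (3.7) follows for small $\lambda$.

**Step 2: negative curvature.** The operator $H_q(x)-I$ annihilates $b$ and has norm $O(\lambda^2\|b\|^2)$. The parallelogram spanned by $b$ and $\xi$ has area $r\|b^\perp\|$. Lemma 3.4 therefore gives
$$\|(H_q(x)-I)\xi\|\le C\lambda^2r\|b^\perp\|\le C\lambda^2\min\{r,\sqrt\Delta/r\}.$$
For small $\lambda$, (3.8) becomes
$$r_+^2\le r^2-\tfrac12s^2-\lambda\Delta+C\lambda^4\min\{r^2,\Delta/r^2\}.$$
Thus $r_+\le2r$. When $r^2\ge C\lambda^3$, the term $-\lambda\Delta$ absorbs the last term. This proves (i).

**Step 3: normal cones.** If $B=N_D$, then $L(y)\ge0$, and (2.2) gives $\Psi\le-\lambda L(y)$. In constant curvature or dimension two, $H_q(x)$ acts on the orthogonal complement of $b$ as a scalar $\eta$, with $0\le\eta-1\le C\lambda^2\|b\|^2$. Hence
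$$\langle(H_q(x)-I)\xi,v\rangle\ge(\eta-1)\langle\xi,v\rangle-C\lambda^2s\,|\langle b,\xi\rangle|.$$
Taylor's formula gives $\langle\xi,v\rangle\ge\frac12(r_+^2-r^2)-Cs^2$. Also,
$$|\langle b,\xi\rangle|=|\Delta+L(x)|\le\Delta+L(y)+Cs.$$
Substituting into (3.8), and using that $s$ is bounded, we obtain
$$\tfrac\eta2(r_+^2-r^2)+(\tfrac12-C\lambda)s^2+(\tfrac\lambda2-C\lambda^2)\Delta+(\lambda-C\lambda^2)L(y)\le0.$$
For small $\lambda$, this implies (3.7). □

**Theorem 3.6.** *Assume (H1)–(H3), and let $\mathcal M$ be flat or negatively curved. Then $\Omega$ is closed and convex, so there is a unique point $x^*=P_\Omega f(x^*)$. Let*
$$R\ge\max\Big\{1,\ d(x_0,x^*),\ \frac{d(f(x^*),x^*)}{1-\delta}\Big\}.$$
*There are $\lambda_0,C_0>0$, depending only on $\mathcal M,A,x^*$ and $R$, with the following property. If (1.3) holds and $0<\underline\lambda\le\lambda_n\le\overline\lambda\le\lambda_0$, then the sequence (1.2) satisfies*
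$$\limsup_{n\to\infty}d(x_n,x^*)\le2C_0\overline\lambda^{3/2}.$$
*In the cases listed in Lemma 3.5(ii), $x_n\to x^*$.*

*Proof.* **Step 1: convexity and boundedness.** The set $Z=\mathrm{Fix}(T_\lambda)$ is closed. Suppose $x$ lies strictly between $p_0,p_1\in Z$. For small $\lambda$, (3.7) holds with respect to both points, and the triangle inequality then forces $T_\lambda x=x$. So $Z$ is convex. The set $\mathrm{Fix}(S)$ is closed and convex as well. The contraction $P_\Omega f$ therefore has a unique fixed point.

Put $p=x^*$, $u=f(p)$ and $\mathbb B=\mathbb B(p,R)$. Take the constants of Lemma 3.5, decreasing $\lambda_0$ so that $2C_0\lambda_0^{3/2}\le1$. Let $\rho=C_0\overline\lambda^{3/2}$, or let $\rho=0$ in the cases of Lemma 3.5(ii). The maps $T_{\lambda_n}$, $S$ and $f$ preserve $\mathbb B$, so all iterates lie in $\mathbb B$.

**Step 2: a correction function.** We use the approximating path as in Shioji and Takahashi [17] and Saejung [15]. The map $G=SP_Z$ is nonexpansive and preserves $\mathbb B$. By (2.2), $\mathrm{Fix}(G)=\Omega$.

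For $t\in(0,1)$, let $z_t\in\mathbb B$ be the fixed point of the contraction $z\mapsto\exp_u((1-t)\log_uGz)$. With $\tau=t/(1-t)$, we have $\log_{z_t}Gz_t=-\tau\log_{z_t}u$. Combining (2.1) with $d(Gz_t,Gx)\le d(z_t,x)$ gives
$$2\tau\langle\log_{z_t}u,\log_{z_t}Gx\rangle\le d^2(z_t,x)-d^2(z_t,Gx). \tag{3.9}$$
Taking $x=p$ and applying (2.1) shows that $d(z_t,u)\le d(p,u)$. Every cluster point of $z_t$ as $t\to0$ lies in $\Omega$. Since $p=P_\Omega u$, it follows that $z_t\to p$.

Fix $\rho'>\rho$. For a small fixed $t$, put $\chi=d^2(z_t,\cdot)/(2\tau)$. Then (3.9) yields
$$\langle\log_pu,\log_pGx\rangle+\chi(Gx)-\chi(x)\le\tfrac12(1-\delta)\rho'^2\qquad\forall x\in\mathbb B. \tag{3.10}$$

**Step 3: an energy inequality.** For $x\in\mathbb B$ and $\lambda\in[\underline\lambda,\overline\lambda]$, put $z=ST_\lambda x$ and define
$$U(x,\lambda)=\tfrac12\big(d^2(x,p)-d^2(z,p)\big),$$
$$V(x,\lambda)=\langle\log_pu,\log_pz\rangle-d^2(z,p)+\delta\,d(x,p)d(z,p)+\chi(z)-\chi(x).$$
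Add the inequalities (2.1) at the vertices $z$ and $p$ of the triangle $z,p,u$, and use $\|\log_zf(x)-\log_zu\|\le\delta\,d(x,p)$. This gives
$$-\langle\log_zf(x),\log_zp\rangle\le\langle\log_pu,\log_pz\rangle-d^2(z,p)+\delta\,d(x,p)d(z,p).$$
Define
$$E_n=\tfrac12d^2(x_n,p)+\alpha_n\chi(x_n)+\Big(\max_{\mathbb B}\chi\Big)\sum_{j\ge n}|\alpha_{j+1}-\alpha_j|.$$
By (1.3), $E_n=\frac12d^2(x_n,p)+o(1)$. For $(x,\lambda)=(x_n,\lambda_n)$ we have $x_{n+1}=\exp_z(\alpha_n\log_zf(x_n))$. Taylor's formula at $z$ therefore gives
$$E_{n+1}\le E_n-U(x_n,\lambda_n)+\alpha_nV(x_n,\lambda_n)+C\alpha_n^2. \tag{3.11}$$

**Step 4: conclusion.** Consider the compact set of pairs $(x,\lambda)\in\mathbb B\times[\underline\lambda,\overline\lambda]$ with $d(x,p)\ge\rho'$. On this set, (3.7) gives $U\ge\frac14d^2(x,T_\lambda x)$.

If $U=0$ at such a pair, then $x\in Z$, $z=Gx$ and $d(z,p)=d(x,p)$. By (3.10), $V<0$ there. Continuity and compactness give $\max\{U,-V\}\ge\varepsilon$ for some $\varepsilon>0$. Since $V$ is bounded and $\alpha_n\to0$, (3.11) shows that, for large $n$,
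$$d(x_n,p)\ge\rho'\ \Longrightarrow\ E_{n+1}\le E_n-\tfrac12\varepsilon\alpha_n.$$
Because $\sum\alpha_n=\infty$, we have $d(x_n,p)<\rho'$ infinitely often. At each such index, Lemma 3.5(i) gives $d(x_{n+1},p)\le2\rho'+2R\alpha_n$. At all other large indices, $E_n$ decreases. Hence $\limsup d(x_n,p)\le2\rho'$. Let $\rho'\downarrow\rho$. □

**Remark 3.7.** These results compare with [5, Theorem 3.4] as follows.

(i) Theorem 3.3 does not contradict that theorem. In our examples, (1.4) fails by part (b). Also $d(x_n,T_{\lambda_n}x_n)\not\to0$, since otherwise every cluster point would lie in $Z=\{p\}$. The examples show that these two requirements cannot both be dropped on any non-flat manifold.

(ii) Theorem 3.6 needs neither requirement, nor any bound on the variation of $\lambda_n$. It is restricted to a single field satisfying (H1), globally defined data, and small steps.

Theorems 3.3 and 3.6 together identify the exponent.

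**Corollary 3.8.** *Let $\mathcal M$ be negatively curved with $\dim\mathcal M\ge2$, assume (1.3), and let $\lambda_n\equiv\lambda$. For all data satisfying (H1)–(H3) and each $x_0$,*
$$\limsup_{n\to\infty}d(x_n,x^*)=O(\lambda^{3/2})\qquad(\lambda\to0).$$
*There is a single instance for which this order is attained.*

The uniform bound in Theorem 3.6 does not extend to all Hadamard manifolds. The next result applies to the positive definite matrices of any size at least two, with the affine-invariant metric. This space is the product of its non-flat determinant-one part and a line.

**Proposition 3.9.** *Let $\mathcal M=\mathcal N\times\mathbb R$, where $\mathcal N$ is a non-flat Hadamard manifold. There are a smooth convex function $g$ and a point $p$ with the following property. For every sufficiently small $\lambda$, there are geodesic segments $D,\ell$ and a point $u$ with $1\le d(u,p)\le2$ such that the data*
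$$A=\mathrm{grad}\,g,\qquad B=N_D,\qquad S=P_\ell,\qquad f\equiv u,\qquad\lambda_n\equiv\lambda$$
*have $\Omega=\{p\}$, whereas $x_n=u$ for all large $n$. This holds for every $x_0$ and every $\{\alpha_n\}\subset(0,1)$.*

*Proof.* Choose normal coordinates on $\mathcal N$ and orthonormal vectors $a,e$ with $k=Q_ae\cdot e>0$. Put $g(x,z)=F_a(x)$ and $p=(0,0)$. Let $\varepsilon=\lambda^2$ and $\theta=1-k\lambda^2/6$. In the totally geodesic flat plane $\mathbb Re\times\mathbb R$, take
$$\ell=\{(\varepsilon ze,z):0\le z\le1\},\qquad D=\{(\theta\varepsilon ze,z):0\le z\le2\},\qquad u=(\varepsilon e,1).$$
The segments meet only at $p$, which minimizes $g$ on $D$. Thus $\Omega=\{p\}$.

For $0<z\le1$, the forward step from $(\varepsilon ze,z)$ ends at $(q,z)$, where $q=-\lambda a+O(\lambda^2)$. Put $\varphi(t)=\frac12d_{\mathcal N}^2(te,q)$. Lemma 3.1 and (2.3) give
$$\varphi'(\varepsilon z)=\zeta\varepsilon z\ \text{ with }\ \zeta=O(\lambda^5),\qquad \varphi''(t)=1+\tfrac k3\lambda^2+O(\lambda^3)\quad(|t|\le2\varepsilon).$$
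The projection onto $D$ has height $z_1$ minimizing $\varphi(\theta\varepsilon z_1)+\frac12(z_1-z)^2$. The derivative of this function is negative at $0$ and positive at $2$. So, for a mean value $\eta$ of $\varphi''$,
$$z_1=z\,\frac{1+\theta\varepsilon^2(\eta-\zeta)}{1+\theta^2\varepsilon^2\eta}.$$
Projection onto the line containing $\ell$ gives the height $z_2=z_1(1+\theta\varepsilon^2)/(1+\varepsilon^2)$. Therefore, uniformly in $z$,
$$\frac{z_2}{z}-1=\frac{\varepsilon^2\big[(1-\theta)(\theta\eta-1)-\theta\zeta(1+\theta\varepsilon^2)\big]}{(1+\theta^2\varepsilon^2\eta)(1+\varepsilon^2)}=\frac{k^2}{36}\lambda^8\,(1+O(\lambda)).$$
The point $x_1$ lies on $\ell$ at positive height, and averaging with $u$ cannot lower the height. Each later step thus multiplies the height by at least a fixed factor greater than one, until it reaches $1$ and stays there. □

## 4. Applications

For a pair $(A,B)$ with $Z\ne\emptyset$, consider the following two properties.

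**(F)** For every $p\in Z$ and $R>0$, there is $\lambda_0>0$ such that $d(T_\lambda x,p)\le d(x,p)$ for all $0<\lambda\le\lambda_0$ and all $x\in\mathrm{dom}\,B\cap\mathbb B(p,R)$.

**(V)** For all $S,f$ satisfying (H3) and every $x_0$, there is $\lambda_0>0$ such that (1.2) converges to a point of $\Omega$ whenever (1.3) holds and $0<\inf\lambda_n\le\sup\lambda_n\le\lambda_0$.

### 4.1. Minimization problems on Hadamard manifolds

Let $g$ be smooth and convex, and let $h$ be proper, lower semicontinuous and convex. Suppose that $g+h$ has a minimizer. For $A=\mathrm{grad}\,g$ and $B=\partial h$, the map $T_\lambda$ is the proximal gradient map of [4, 11].

**Theorem 4.1.** *The following are equivalent:*

(i) *$\mathcal M$ is flat;*

(ii) *(F) holds for all such $g,h$;*

(iii) *(V) holds for all such $g,h$.*

*Proof.* If $\mathcal M$ is flat, Lemma 3.5(ii) and Theorem 3.6 recover the familiar Euclidean statements (ii) and (iii). Otherwise, the instance of Theorem 3.3(I) violates both. □

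Thus the lack of Fejér monotonicity noted in [4] is a property of the algorithm itself on every non-flat Hadamard manifold. No sharper proximal gradient inequality can restore it.

### 4.2. Variational inequalities on Hadamard manifolds

Let $D$ be closed and convex, and put $B=N_D$. Then $T_\lambda x=P_D\exp_x(-\lambda Ax)$, and $Z$ is the solution set of the variational inequality
$$p\in D,\qquad\langle Ap,\log_py\rangle\ge0\quad\forall y\in D.$$

**Theorem 4.2.** *Let $\dim\mathcal M\ge3$. The following are equivalent:*

(i) *$\mathcal M$ has constant sectional curvature;*

(ii) *(F) holds for every solvable variational inequality with $A$ satisfying (H1);*

(iii) *(V) holds for every such variational inequality.*

*The equivalence remains true if $A$ is restricted to gradients of smooth convex functions. On negatively curved Hadamard surfaces, (ii) and (iii) both hold.*

*Proof.* Lemma 3.5(ii) and Theorem 3.6 give all the positive assertions. If $\dim\mathcal M\ge3$ and the curvature is not constant, the gradient instance of Theorem 3.3(II) violates both (F) and (V). □

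In particular, for smooth convex problems, sufficiently small projected gradient steps are Fejér monotone on bounded sets in real hyperbolic space. On positive definite matrices and in complex hyperbolic spaces of complex dimension at least two, they can increase the distance from a feasible point to the unique minimizer, however small the step.
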